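# The Price of Irrelevant Contexts in Bandits with Minimum Aggregated Revenue Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits in which every arm must earn a minimum revenue, summed over $C$ contexts. Ben Yahmed, El Ferchichi, Abeille and Perchet give two algorithms for this problem, one keeping regret polylogarithmic and the other keeping constraint violation polylogarithmic. Both analyses bound the remaining metric by $\tilde O(\sqrt{CT})$. We determine how much of the factor $\sqrt C$ can be removed when the contexts turn out to be irrelevant, while the logarithmic guarantee must hold uniformly over instances, with no gap.

If violation is protected, the whole factor can be removed. If regret is protected, exactly half of its exponent can be removed. In the many-context regime the optimal violation is $\Theta\big(\sqrt T\,(N\log T)^{1/4}\big)$, where $N=(\sum_c p_c^{2/3})^3$ and $p$ is the context distribution. With equally likely contexts, of which $s$ are atypical, it is $\tilde\Theta\big(\sqrt{(s+\sqrt C)T}\big)$. The lower bounds hold even with full information and known binding constraints.

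## 1 Introduction

A bandit learner chooses among $K$ arms in order to collect reward. When the arms are content providers on a platform, each may also require a minimum revenue. The learner is then judged on two metrics: its regret against the best feasible allocation, and its violation of the revenue guarantees.

We consider the contextual version of this problem, **MAB-ARC**, introduced in [1]. Its simplest instances are *context-free*. For example, arm 1 pays $2/3$ on average and arm 2 pays $1/3$ in each of $C$ contexts, and arm 2 must earn $1/6$ per round. Giving half of the traffic to each arm is optimal. A learner who knew that contexts were irrelevant would pay nothing for their number. We ask what a learner must pay when it does not know this.

The answer depends on which metric is protected, that is, kept at $O(\log T)$ on every instance. The table gives the other metric for equally likely contexts and large $T$. It omits logarithms and the dependence on $K$ and on the margin of Assumption 3.

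| Protected metric | Context-free instance | $s$ atypical contexts | Any instance |
|---|---|---|---|
| Violation | $O(\sqrt T)$ | $O(\sqrt{(s+1)T})$ | $O(\sqrt{CT})$ |
| Regret | $\Theta(C^{1/4}\sqrt T)$ | $\Theta\big(\sqrt{(s+\sqrt C)T}\big)$ | $\Theta(\sqrt{CT})$ |

### 1.1 Related Work

Without contexts, Baudry et al. [2] keep either metric bounded while the other is $\tilde O(\sqrt T)$. Gangrade et al. [3] obtain gap-dependent polylogarithmic regret in safe linear bandits.

The closest work is [1]. Its algorithm **OLP** has regret $O(\log^2T/\rho^\star)$ for a gap $\rho^\star$, and its algorithm **OPLP** has polylogarithmic violation. The theorems there suppress $C$, but the proofs (Appendix E of [1]) put a factor $\sqrt C$ in both $\sqrt T$ terms. The $\Omega(\sqrt T)$ lower bound of [1] perturbs a single mean, so it does not address this factor.

Two recent papers replace tabular estimation by a regression model that is assumed correct. Ben Yahmed [4] obtains gap-dependent logarithmic regret for signed metrics. Pandit et al. [5] obtain $\sqrt T$ bounds on both positive-part metrics through an exact penalty, which we also use. Neither gives a gap-free logarithmic bound, or a guarantee when the model is wrong. Related unconstrained questions include adaptation to irrelevant contexts [6, 7], policy certificates [8] and estimation of the optimal value [9].

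Our lower bounds use tools from hypothesis testing. Random-sign priors go back to Ingster [10]. The $2/3$-norm governs identity testing [11], whose dependence on the confidence level was determined in [12]. Moment matching is standard for non-smooth functionals [13], and our sparse rate is an analogue of the intermediate regime of tolerant testing [14, 15].

Our algorithms combine four existing ideas:

- the epoch analysis of FALCON [16], with log-barrier exploration [17];
- a misspecification test [7, 18];
- confidence balls built by sample splitting [19, 20];
- mixing with a strictly safe allocation [21].

### 1.2 Challenges and Contributions

To avoid violation, the learner needs to check $K$ linear functionals of the allocation it plays. To avoid regret, it must rule out *every* better allocation, including those that exploit weak signals spread over many contexts. Any gain it cannot rule out has to be recovered by deliberately under-serving some arm. Our contributions quantify this difference.

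1. We prove lower bounds around every context-free instance with a margin, for any number of arms (Theorem 3). The first holds for arbitrary context distributions, and the second covers $s$ atypical contexts.
2. We give two algorithms that exploit any model of the means and keep their protected metric logarithmic even if the model is false (Theorems 1 and 2). They need no gap and no non-degeneracy.
3. For fixed $K$ and margin, the bounds match up to constants on context-free instances, including the power of $\log T$. For every $s$ they match up to logarithms (Corollary 1).

## 2 Problem Statement

**Notations.** Arms are indexed by $k$ and contexts by $c$, and $\kappa=KC$. An *allocation* is a $K\times C$ matrix whose columns are probability vectors. The symbol $\lesssim$ hides universal constants.

### 2.1 Setting

In round $t$ the learner chooses an allocation $w(t)$. A context $c_t\sim p$ arrives, an arm $k_t$ is drawn from column $c_t$ of $w(t)$, and a reward with mean $\mu_{k_t,c_t}$ is observed. The thresholds $\lambda_k\ge0$ are known.

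**Planning Problem.** Define the revenue of arm $k$, the total reward and the violation by

$$g_k(\mu,w)=\sum_cp_c\mu_{k,c}w_{k,c},\qquad f=\sum_kg_k,\qquad v(\mu,w)=\sum_k\big(\lambda_k-g_k(\mu,w)\big)_+ .$$

The benchmark is $f^\star(\mu)=\max\{f(\mu,w):v(\mu,w)=0\}$.

**Learning Problem.** We use the metrics of [1]:

$$\mathcal R_T=\sum_{t=1}^T\big(f^\star(\mu)-f(\mu,w(t))\big)_+,\qquad \mathcal V_T=\sum_{t=1}^Tv(\mu,w(t)).$$

### 2.2 Assumptions

**Assumption 1 (Rewards).** Means lie in $[0,1]$. Given the arms and contexts, the noise terms are independent and 1-sub-Gaussian.

**Assumption 2 (Contexts).** Contexts are i.i.d. The learner knows $T$ and $p$, and $p_{\min}=\min_cp_c>0$.

**Assumption 3 (Two-sided margin).** For a known $\gamma\in(0,1]$, the matrix $\mu$ belongs to the class $\mathcal M_\gamma$ defined by two conditions:

- some allocation has $g_k\ge\lambda_k+\gamma$ for all $k$;
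- some allocation has $f\ge f^\star(\mu)+\gamma$.

The first condition is the feasibility margin of [1]. The second says that the guarantees cost some reward. It cannot be dropped, since $\lambda=0$ gives an ordinary bandit, whose minimax regret is $\Omega(\sqrt T)$. On $\mathcal M_\gamma$, each metric increases by at most 1 per round.

**Definition 1.** Put $S=\sum_cp_c^{2/3}$. The *effective number of contexts* is $N=S^3$. It satisfies $N\le C\le1/p_{\min}$, with equalities for uniform $p$.

**Definition 2.** A matrix is *$s$-sparse* if all its columns, apart from at most $s$, are equal. It is *context-free* if it is 0-sparse.

## 3 Oracle Behavior and Optimality Characterization

**A single measure of sub-optimality.** Let

$$\Phi(\mu,w)=f(\mu,w)-\tfrac2\gamma v(\mu,w),\qquad\Delta(w)=f^\star(\mu)-\Phi(\mu,w).$$

**Lemma 1.** For $\mu\in\mathcal M_\gamma$, we have $\Delta(w)\ge\max\{f^\star(\mu)-f(\mu,w),\,v(\mu,w)\}$. Optimal allocations have $\Delta=0$.

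**The oracle near a context-free instance.** Call $\mu^\circ$ *nominal* if it is context-free, belongs to $\mathcal M_{2\gamma}$, and has means $\mu^\circ_k\le1-\gamma$. The example in the introduction is nominal with $\lambda=(1/12,1/6)$ and $\gamma=1/24$.

Label a best arm of $\mu^\circ$ as arm 1, and set

$$q_k=\frac{\lambda_k}{\mu_k^\circ}\ \ (k\ne1),\qquad q_1=1-\sum_{k\neq1}q_k,\qquad U(w)=\sum_{k\ne1}\big(\lambda_k-g_k(\mu^\circ,w)\big)_+ .$$

Let $\tau=\gamma/64$. For $\theta\in[-\tau,\tau]^C$, let $\mu^\theta$ be $\mu^\circ$ with $\theta_c$ added to the mean of arm 1 in context $c$. Write $\sigma_c=\operatorname{sign}\theta_c$ and $\bar\sigma=\sum_cp_c\sigma_c$.

**Lemma 2.** We have $\mu^\theta\in\mathcal M_\gamma$. Every allocation $w$ satisfies $U(w)\le v(\mu^\theta,w)$ and

$$f^\star(\mu^\theta)-f(\mu^\theta,w)\ \ge\ \gamma\sum_cp_c|\theta_c|-\gamma\bar\sigma\sum_cp_c\theta_c+\sum_cp_c(q_1-w_{1,c})\theta_c-\frac{U(w)}{2\gamma}.$$

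The oracle gains from perturbations of either sign. A learner that cannot guess the signs can match this gain only by increasing $U$. Both lemmas are proved in Appendix B.

## 4 Algorithms

**Models.** Let $\mathcal G=\{0,1/T,\dots,1\}^{K\times C}$. A *model* is a nonempty set $\mathcal F\subseteq\mathcal G$. It *covers* $\mu$ if it contains a matrix within $1/T$ of $\mu$ in every entry. Put

$$\ell=\log(30\kappa T^2),\qquad d=\ell+\log|\mathcal F|,\qquad D=d+\sqrt{KN\ell}.$$

The $s$-sparse elements of $\mathcal G$ cover all $s$-sparse instances. There are at most $C^s(T+1)^{K(s+1)}$ of them, so this model has $d\le2K(s+1)\ell$.

**Confidence Set.** We weight the contexts by $b_c=\frac12(p_c+p_c^{2/3}/S)$, and write $\beta_c=p_c/b_c$. Since $\beta_c\le 2\min\{1,Sp_c^{1/3}\}$,

$$\sum_cb_c=1,\qquad\beta_c\le2,\qquad\sum_c\beta_c^2\le4N.\tag{1}$$

For an allocation $w>0$, let $\chi_w(u)=\sum_{k,c}b_cu_{k,c}/w_{k,c}$. This is small when data collected under $w$ are informative about $u$.

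Suppose that a fixed allocation $x$ is played for three blocks of $n$ rounds. Let $\hat\mu$ be the least-squares fit in $\mathcal F$ on the first block. Let $Y$ and $Y'$ be the matrices of empirical means on the other two blocks, with 0 for unobserved pairs. The error of the fit and its estimate are

$$Q=\sum_{k,c}\beta_cp_cw_{k,c}(\mu-\hat\mu)_{k,c}^2,\qquad\hat Q=\sum_{k,c}\beta_cp_cw_{k,c}(Y-\hat\mu)_{k,c}(Y'-\hat\mu)_{k,c}.$$

**Proposition 1.** Assume that $x\ge w/2$ entrywise and $np_cx_{k,c}\ge8\ell$ for all $k,c$. Let $w'$ be an allocation computed from the first block. With probability at least $1-13\kappa e^{-\ell}$, all of the following hold.

1. $|n\hat Q-nQ|\le nQ/2+28D$.
2. If $\mathcal F$ covers $\mu$, then $nQ\le136d$.
3. $|g_k(Y,w')-g_k(\mu,w')|\le4\sqrt{\ell\chi_w(w')/n}$ for all $k$.
4. $|Y_{k,c}-\mu_{k,c}|\le\sqrt{8\ell/(np_cw_{k,c})}$ for all $k,c$.

The proof is in Appendix C.

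**Certified Linear Programming.** The version **CLP-R** protects regret and uses $A=D$. The version **CLP-V** protects violation and uses $A=d$. For a sufficiently large universal constant $c_0$, set

$$L=1+\frac2\gamma,\qquad n_0=\Big\lceil\frac{c_0K^2\ell}{\gamma^4p_{\min}}\Big\rceil,\qquad n_m=2^mn_0,\qquad\eta_m=L\sqrt{\frac A{Kn_m}}.$$

Start with $w^0=x^0$ uniform. For $m=0,1,\dots$, until round $T$, run the following epoch.

1. **Collect.** Play $x^m$ for three blocks of $n_m$ rounds. Compute the fit $\hat\mu^{m+1}$, the means $Y,Y'$, and $\hat Q_m$, taking $w=w^m$.
2. **Choose a reserve** (only if $m=0$). Let $z'$ maximize $f(Y,\cdot)$ for CLP-R, or $\min_k(g_k(Y,\cdot)-\lambda_k)$ for CLP-V. Set $z=(1-\gamma/4)z'+(\gamma/4)w^0$.
3. **Test.** If $n_m\hat Q_m>232D$ and $\mathcal F\ne\mathcal G$, restart from epoch 0 with the model $\mathcal G$, recomputing $d,D,A$.
4. **Plan.** Let $w^{m+1}$ maximize the concave function
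$$\Phi(\hat\mu^{m+1},w)+\eta_{m+1}\sum_{k,c}b_c\log w_{k,c}.$$
5. **Bound the deficit.** CLP-R sets $\delta_{m+1}=15600\,K\eta_{m+1}$. CLP-V sets
$$\delta_{m+1}=\max_k\big(\lambda_k-g_k(Y,w^{m+1})\big)_++\omega_m,\qquad\omega_m=4\sqrt{\ell\chi_{w^m}(w^{m+1})/n_m}.$$
6. **Mix.** Set $x^{m+1}=(1-a_{m+1})w^{m+1}+a_{m+1}z$, where
$$a_{m+1}=\min\Big\{\frac12,\ \frac{2\delta_{m+1}}\gamma+\frac{n_0}{4n_{m+1}}\Big\}.$$

## 5 Main Results

### 5.1 Algorithm Guarantees

Both theorems hold under Assumptions 1–3, for any input model $\mathcal F$. They are proved in Appendix D.

**Theorem 1 (Upper bounds for CLP-R).** On every $\mu\in\mathcal M_\gamma$,

$$\mathbb E\mathcal R_T\le6n_0+1,\qquad\mathbb E\mathcal V_T\lesssim\gamma^{-2}\sqrt{K\kappa\ell T}+n_0\ell.$$

If $\mathcal F$ covers $\mu$, then

$$\mathbb E\mathcal V_T\lesssim\gamma^{-2}\sqrt{KT\big(d+\sqrt{KN\ell}\big)}+n_0\ell.$$

**Theorem 2 (Upper bounds for CLP-V).** On every $\mu\in\mathcal M_\gamma$,

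$$\mathbb E\mathcal V_T\le6n_0+1,\qquad\mathbb E\mathcal R_T\lesssim\gamma^{-2}\sqrt{K\kappa\ell T}+n_0\ell.$$

If $\mathcal F$ covers $\mu$, then

$$\mathbb E\mathcal R_T\lesssim\gamma^{-2}\sqrt{KTd}+n_0\ell.$$

**Discussion.** The protected metric is $O(\log T)$ and does not depend on $\rho^\star$. When the model is wrong, the other metric keeps the $\sqrt{CT\log T}$ order of [1]. When it is right, CLP-V pays only for learning the model. CLP-R also pays the term $\sqrt{KN\ell}$ for verifying it. We show next that this dependence on $N$ is necessary.

### 5.2 Lower Bound

Let rewards be Gaussian with variance one, and fix any nominal instance $\mu^\circ$. For a given policy, write $\bar{\mathcal R}=\sup_{\mu\in\mathcal M_\gamma}\mathbb E_\mu\mathcal R_T$. Define the set of nearby sparse instances

$$\Upsilon_s=\big\{\mu^\theta:\ \theta\text{ has at most }s\text{ nonzero entries},\ \|\theta\|_\infty\le\tau\sqrt{C/T}\big\}.$$

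**Theorem 3 (Lower Bound).** Let $T\ge1/p_{\min}$. Every policy satisfies the following.

(i) For every integer $1\le j\le N/8$,

$$\mathbb E_{\mu^\circ}\mathcal V_T+e^j\,\bar{\mathcal R}\ \ge\ \frac{\gamma^3}{2048}\,(jN)^{1/4}\sqrt T.$$

(ii) If $p$ is uniform, $C\ge2$ and $1\le s\le C$, then

$$\sup_{\mu\in\Upsilon_s}\mathbb E_\mu\mathcal V_T+\bar{\mathcal R}\ \gtrsim\ \gamma^3\,\frac{\sqrt{sT}}{\log C}.$$

Call a policy *regret-protecting* if $\bar{\mathcal R}\le T^{1/3}$.

**Corollary 1 (Optimal rates).** Fix $K$, $\gamma$ and a nominal $\mu^\circ$. Let $T\ge\max\{T_0(K,\gamma),p_{\min}^{-4}\}$. The constants below depend only on $K$ and $\gamma$.

(a) If $N\ge\log T$, the least expected violation at $\mu^\circ$ of a regret-protecting policy is

$$\Theta\big(\sqrt T\,(N\log T)^{1/4}\big).$$

(b) Let $p$ be uniform, $C\ge8$ and $0\le s\le C$. Among regret-protecting policies, the minimax expected violation over the $s$-sparse instances of $\mathcal M_\gamma$ is

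$$\tilde\Theta\Big(\sqrt{(s+\sqrt C)\,T}\Big).$$

(c) CLP-V with the context-free model has expected violation $O(\log T/p_{\min})$ on all of $\mathcal M_\gamma$, and expected regret $O(\sqrt{T\log T})$ at $\mu^\circ$.

The proofs are in Appendix E.

**Discussion.** Parts (a) and (c) separate the two ends of the Pareto front by a factor of at least $(N/\log T)^{1/4}$. The obstruction persists at arbitrarily long horizons and under much weaker regret requirements. Taking $j=1$, even a regret budget that is a small multiple of $N^{1/4}\sqrt T$ forces violation of that order.

In the lower bound of [1], violation comes from uncertainty about a binding constraint. Here the means of all arms other than arm 1 may be revealed, and the constraint of arm 1 is slack. The learner is forced to violate constraints that it knows exactly.

Part (ii) also measures the cost of certification. On every instance of $\Upsilon_s$, playing $q$ in all contexts gives no violation and regret at most $2\tau s\sqrt{T/C}$ (Appendix B). For $s\ll C$ this is far below $\sqrt{sT}$. At the other extreme, $s=C$, part (ii) shows that the factor $\sqrt C$ in [1] is necessary in the worst case, up to a logarithm.

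## 6 Limitations and Future Work

Our bounds do not match in $K$ or $\gamma$, and the constants are not optimized. The algorithms need $T$ and a two-sided margin as inputs, which those of [1] do not. The lower bound concerns regret guarantees that are uniform over instances, so it is compatible with the gap-dependent bounds of [1, 4]. For violation-protecting policies on sparse instances we prove only an upper bound.

## Conclusion

With many contexts, protecting regret and protecting violation have different costs. Protecting violation is compatible with a leading term that ignores irrelevant contexts. Protecting regret costs the fourth root of their effective number, and a single model test attains this rate.

# Appendices

## A Useful Inequalities

**Fact 1.** A centered sub-Gaussian variable with variance proxy $V$ exceeds $\sqrt{2Vy}$ in absolute value with probability at most $2e^{-y}$. A binomial variable with mean $M$ is below $M/2$ with probability at most $e^{-M/8}$.

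**Fact 2.** If $\xi,\xi'$ are independent, centered and 1-sub-Gaussian, then $\mathbb Ee^{y\xi\xi'}\le e^{y^2}$ for $y^2\le1/2$.

*Proof.* With $\zeta$ an independent standard Gaussian,
$$\mathbb Ee^{y\xi\xi'}\le\mathbb Ee^{y^2\xi^2/2}=\mathbb Ee^{y\xi\zeta}\le\mathbb Ee^{y^2\zeta^2/2}=(1-y^2)^{-1/2}\le e^{y^2}.\qquad\square$$

**Fact 3.** For real $y$, $\log\cosh y\ge y^2/2-y^4/12$. This follows by integrating $\tanh y\ge y-y^3/3$ over $y\geq0$.

## B Oracle Behavior

**Proof of Lemma 1.** Let $v=v(\mu,w)$, and let $u$ have $g_k(\mu,u)\ge\lambda_k+\gamma$ for all $k$. The allocation $(\gamma w+vu)/(\gamma+v)$ is feasible, so $f^\star\ge\gamma f(\mu,w)/(\gamma+v)$. Since $f^\star\le1$, this gives $f(\mu,w)\le f^\star+v/\gamma$. Hence $\Delta(w)\ge v/\gamma\ge v$. The other claims follow from the definition of $\Delta$. $\square$

**Proof of Lemma 2.** Under $\mu^\circ$, an allocation matters only through its shares $y_k=\sum_cp_cw_{k,c}$.

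The feasibility margin gives $\mu_k^\circ\ge2\gamma$ for all $k$. An allocation attaining that margin has $y_k\ge q_k$ for $k\ne1$, and so $y_1\le q_1$. Therefore $\mu_1^\circ q_1\ge\lambda_1+2\gamma$, and in particular $q_1\ge2\gamma$.

Write $q$ also for the allocation that plays $q$ in every context. For any $w$,

$$f(\mu^\circ,w)-f(\mu^\circ,q)=\sum_{k\ne1}(\mu_1^\circ-\mu_k^\circ)(q_k-y_k)\le\sum_{k\ne1}(q_k-y_k)_+\le\frac{U(w)}{2\gamma}.\tag{2}$$

Thus $q$ is optimal for $\mu^\circ$. The second margin condition now gives $1-q_1\ge\mu_1^\circ-f^\star(\mu^\circ)\ge2\gamma$.

Only arm 1 is perturbed, so $U(w)\le v(\mu^\theta,w)$. By (2),

$$f^\star(\mu^\theta)\le f^\star(\mu^\circ)+\sum_cp_c|\theta_c|.$$

Both margins therefore fall by at most $2\tau\le\gamma$. The means remain in $[0,1]$, so $\mu^\theta\in\mathcal M_\gamma$. The same bounds show that $q$ is feasible for $\mu^\theta$ and loses at most $2\sum_cp_c|\theta_c|$ per round, as used in Section 5.2.

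Finally, define

$$u_{1,c}=q_1+\gamma(\sigma_c-\bar\sigma),\qquad u_{k,c}=q_k\,\frac{1-u_{1,c}}{1-q_1}\quad(k\ne1).$$

This is an allocation because $q_1\in[2\gamma,1-2\gamma]$. Its shares are $q$, so it is feasible for $\mu^\theta$. Hence

$$f^\star(\mu^\theta)\ge f^\star(\mu^\circ)+\sum_cp_cu_{1,c}\theta_c.$$

By (2), $f(\mu^\theta,w)\le f^\star(\mu^\circ)+U(w)/(2\gamma)+\sum_cp_cw_{1,c}\theta_c$. Subtracting proves the lemma. $\square$

## C Confidence Set Construction

We prove Proposition 1. By Fact 1, except with probability $3\kappa e^{-\ell}$, each pair $(k,c)$ is observed at least $np_cx_{k,c}/2\ge np_cw_{k,c}/4$ times in each block. Condition on a sequence of contexts and arms with this property. The variables

$$\xi_{k,c}=\tfrac12\sqrt{np_cw_{k,c}}\,(Y-\mu)_{k,c},\qquad\xi'_{k,c}=\tfrac12\sqrt{np_cw_{k,c}}\,(Y'-\mu)_{k,c}$$

are then centered, 1-sub-Gaussian, mutually independent, and independent of the first block.

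**Item 1.** Condition also on the first block, and put $h_{k,c}=\sqrt{np_cw_{k,c}}(\mu-\hat\mu)_{k,c}$. Then

$$n\hat Q-nQ=2\sum_{k,c}\beta_ch_{k,c}(\xi_{k,c}+\xi'_{k,c})+4\sum_{k,c}\beta_c\xi_{k,c}\xi'_{k,c}.$$

The first term has variance proxy $8\sum\beta_c^2h_{k,c}^2\le16nQ$. Except with probability $2e^{-\ell}$, its absolute value is at most $\sqrt{32\ell nQ}\le nQ/2+16\ell$.

By Fact 2 and (1), $\mathbb E\exp(y\sum\beta_c\xi_{k,c}\xi'_{k,c})\le\exp(4KNy^2)$ for $|y|\le1/3$. Apply Chernoff's bound with $|y|=\min\{1/3,\sqrt{\ell/(4KN)}\}$. Except with probability $2e^{-\ell}$,

$$\Big|\sum_{k,c}\beta_c\xi_{k,c}\xi'_{k,c}\Big|\le\frac\ell{|y|}+4KN|y|\le3\ell+4\sqrt{KN\ell}.$$

The total error is at most $nQ/2+28\ell+16\sqrt{KN\ell}\le nQ/2+28D$.

**Item 2.** Write $\|\nu\|^2=\sum_t\nu_{k_t,c_t}^2$, summing over the first block. The squared loss of $\nu\in\mathcal F$ minus that of $\mu$ equals $\|\nu-\mu\|^2-2W_\nu$, where $W_\nu$ is centered and sub-Gaussian with proxy $\|\nu-\mu\|^2$. Except with probability $2|\mathcal F|e^{-d}=2e^{-\ell}$, every $\nu\in\mathcal F$ satisfies

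$$2|W_\nu|\le2\sqrt{2d}\,\|\nu-\mu\|\le\tfrac12\|\nu-\mu\|^2+4d.$$

Some $\nu\in\mathcal F$ has $\|\nu-\mu\|^2\le n/T^2\le1$. Comparing $\hat\mu$ with it gives $\|\hat\mu-\mu\|^2\le3+16d\le17d$. The lower bound on the counts and $\beta_c\le2$ then give $nQ\le8\|\hat\mu-\mu\|^2\le136d$.

**Items 3 and 4.** Given the first block, $g_k(Y,w')-g_k(\mu,w')$ has variance proxy at most

$$\frac4n\sum_c\frac{p_c(w'_{k,c})^2}{w_{k,c}}\le\frac{8\chi_w(w')}n.$$

Fact 1 gives item 3 except with probability $2Ke^{-\ell}$. Applied to each $\xi_{k,c}$, it gives item 4 except with probability $2\kappa e^{-\ell}$.

The failure probabilities sum to at most $13\kappa e^{-\ell}$. $\square$

## D Upper Bounds

### D.1 From Estimation Error to Sub-optimality

Consider one run of the algorithm, with a fixed model. Let $Q_m$ be the error $Q$ of epoch $m$, and write $\chi_m=\chi_{w^m}$.

**Lemma 3.** Let $B\ge A$ and $e_m=LB\sqrt{K/(An_m)}$. If $n_iQ_i\le B$ for all $i<m$, then every allocation $u$ satisfies

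$$\eta_m\chi_m(u)\le15e_m+\tfrac32\Delta(u).\tag{3}$$

If moreover $m\ge1$, then $\Delta(w^m)\le30e_m$.

*Proof.* Note that $K\eta_m\le e_m$, that $L^2B/(n_m\eta_m)=e_m$, and that $e_m=\sqrt2\,e_{m+1}$. We argue by induction. For $m=0$, (3) holds because $\chi_0(u)=K$.

Assume (3) at $m$, and assume $n_mQ_m\le B$. Write $\hat\mu=\hat\mu^{m+1}$. By Cauchy–Schwarz and $u_{k,c}^2\le u_{k,c}$,

$$\begin{aligned}|\Phi(\hat\mu,u)-\Phi(\mu,u)|&\le L\sum_{k,c}p_cu_{k,c}|\hat\mu-\mu|_{k,c}\le L\sqrt{\chi_m(u)Q_m}\\&\le\frac{\eta_m\chi_m(u)}4+\frac{L^2Q_m}{\eta_m}\le\tfrac{19}4e_m+\tfrac38\Delta(u)\le7e_{m+1}+\tfrac12\Delta(u).\end{aligned}\tag{4}$$

Let $w=w^{m+1}$. The barrier in step 4 has derivative $\eta_{m+1}(\chi_{m+1}(u)-K)$ at $w$ in the direction $u-w$. Optimality of $w$ and concavity of $\Phi(\hat\mu,\cdot)$ therefore give

$$\eta_{m+1}\chi_{m+1}(u)\le K\eta_{m+1}+\Phi(\hat\mu,w)-\Phi(\hat\mu,u).$$

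Apply (4) to both $w$ and $u$. The right side is at most $15e_{m+1}+\frac32\Delta(u)-\frac12\Delta(w)$. This proves (3) at $m+1$. Taking $u$ optimal and using $\chi_{m+1}\ge0$ gives $\Delta(w)\le30e_{m+1}$. $\square$

### D.2 Proof of Theorems 1 and 2

**The good event.** The hypotheses of Proposition 1 hold in epoch 0 by the choice of $n_0$. In later epochs, $n_0/(4n_m)\le a_m\le1/2$ and $z_{k,c}\ge\gamma/(4K)$. Hence $x^m\ge w^m/2$ and

$$n_mp_cx^m_{k,c}\ge\frac{n_0p_{\min}\gamma}{16K}\ge8\ell.$$

Apply the proposition to each completed epoch, conditionally on the past, with $w'=w^{m+1}$. There are at most $T$ epochs, so all its conclusions hold with probability at least $1-1/T$. The complementary event adds at most 1 to each expected metric. We work on the good event from now on.

**The test.** If the current model covers $\mu$, then $n_mQ_m\le136d$. It follows that $n_m\hat Q_m\le204d+28D\le232D$, so there is no restart. This applies in particular to $\mathcal G$. Whether or not the model covers $\mu$, a passed test implies $n_mQ_m\le520D$.

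Lemma 3 thus applies to every allocation $w^m$ that is used. We take $B=136d$ for CLP-V when its current model covers $\mu$, and $B=520D$ in all other cases. Since $d\le2\kappa\ell$ and $KN\le\kappa$,

$$B^2/A\lesssim D^2/d\le2d+2KN\lesssim\kappa\ell.\tag{5}$$

**The reserve.** Item 4 of Proposition 1 gives $\|Y-\mu\|_\infty\le\gamma/8$ in epoch 0. Optimizing under $Y$ loses at most $\gamma/4$, and mixing with $w^0$ loses at most another $\gamma/4$. So $f(\mu,z)\ge f^\star+\gamma/2$ for CLP-R, and $g_k(\mu,z)\ge\lambda_k+\gamma/2$ for all $k$ for CLP-V.

**The deficit.** For CLP-R, $\delta_m=30e_m$. Lemmas 1 and 3 give $f^\star-f(\mu,w^m)\le\delta_m$.

For CLP-V, item 3 of Proposition 1 gives $\lambda_k-g_k(\mu,w^{m+1})\le\delta_{m+1}$ for all $k$. By Lemma 3 and $\ell\le L^2B$,

$$\omega_m\le2\eta_m\chi_m(w^{m+1})+\frac{2\ell}{n_m\eta_m}\le32e_m+90e_{m+1}\le136e_{m+1}.$$

Therefore $\delta_{m+1}\le\Delta(w^{m+1})+2\omega_m\le302e_{m+1}$.

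In both versions, $\delta_m\le302e_m$. By (5) and $K\kappa\le K^2/p_{\min}$, we have $e_m\lesssim\gamma/\sqrt{c_0}$. For $c_0$ large enough, $2\delta_m/\gamma\le1/4$, so the cap in step 6 is inactive.

**The protected metric.** In an epoch $m\ge1$, each protected inequality holds at $x^m$ with slack at least $a_m\gamma/2-\delta_m\ge0$. Only epoch 0 contributes, and it is run at most twice. The expected total is at most $6n_0+1$.

**The other metric.** Its per-round value is convex in the allocation. In epoch $m\ge1$ it is therefore at most

$$\Delta(w^m)+a_m\le\frac{634\,e_m}\gamma+\frac{n_0}{4n_m}.$$

Every such epoch that starts has $n_m\le T$ and lasts at most $3n_m$ rounds. Summing, and adding epoch 0, one run costs

$$O\big(\gamma^{-2}\sqrt{KTB^2/A}+n_0\ell\big).$$

There are at most two runs, so (5) gives the general bounds. If $\mathcal F$ covers $\mu$ there is one run, with $B^2/A\lesssim D$ for CLP-R and $B^2/A\lesssim d$ for CLP-V. $\square$

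## E Lower Bound

### E.1 Reduction to Random Signs

Let $X$ consist of all $T$ contexts, a reward for every arm in every round, and the learner's internal randomness. The average allocation $\bar w=\frac1T\sum_tw(t)$ is a function of $X$, and so is $U=U(\bar w)$. By convexity, on every $\mu^\theta$,

$$\mathcal V_T\ge TU,\qquad\mathcal R_T\ge T\big(f^\star(\mu^\theta)-f(\mu^\theta,\bar w)\big).\tag{6}$$

Let $n_c$ be the number of rounds with context $c$. Let $Z_c$ be the sum, over these rounds, of the reward of arm 1 minus $\mu_1^\circ$.

Draw $\theta_c=\pm\varepsilon_c$ with independent fair signs, where $0\le\varepsilon_c\le\tau$, and $\varepsilon_c=0$ whenever $p_c>1/2$. Given $X$ and $\varepsilon$, the $\sigma_c$ are independent, with means $m_c=\tanh(\varepsilon_cZ_c)$. Put

$$G=\sum_cp_c\varepsilon_c,\qquad H=\sum_cp_c\varepsilon_c|m_c|.$$

Take conditional expectations in Lemma 2. In the product $\bar\sigma\sum_cp_c\theta_c$, the diagonal terms contribute $\sum_cp_c^2\varepsilon_c\le G/2$ and the other terms contribute at most $H$. The sum $\sum_cp_c(q_1-\bar w_{1,c})\theta_c$ has conditional mean at least $-H$. By (6),

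$$\mathbb E[\mathcal R_T\mid X,\varepsilon]\ge T\Big(\frac{\gamma G}2-2H-\frac U{2\gamma}\Big).$$

Since $\tau=\gamma/64$,

$$H\le8\tau G\quad\Longrightarrow\quad\mathbb E[\mathcal R_T\mid X,\varepsilon]\ge T\Big(\frac{\gamma G}4-\frac U{2\gamma}\Big).\tag{7}$$

### E.2 Proof of Theorem 3(i)

**1. Instances.** Call the $j$ most probable contexts *heavy* and the rest *light*. A light context has $p_c\le1/2$ and $p_c^{2/3}\le S/j$. By Hölder's inequality, the heavy contexts contribute at most $j^{1/3}\le S/2$ to $S$.

Set $y_c=0$ on heavy contexts and $y_c=\tau^2\sqrt{j/S}\,p_c^{1/3}$ on light ones. Let $\varepsilon_c=\sqrt{y_c/(Tp_c)}$. Then $y_c\le\tau^2$, and $\varepsilon_c\le\tau$ because $Tp_c\ge1$. Moreover,

$$\sum_cy_c^2\le\tau^4j,\qquad G=\frac{\tau(j/S)^{1/4}}{\sqrt T}\sum_{c\text{ light}}p_c^{2/3}\ge\frac{\tau(jN)^{1/4}}{2\sqrt T}.\tag{8}$$

**2. Likelihood ratio.** Write $\mathbb P_\circ$ for the law of $X$ under $\mu^\circ$. The mixture over signs has density

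$$\Lambda=\prod_c\cosh(\varepsilon_cZ_c)\,e^{-n_c\varepsilon_c^2/2}$$

with respect to $\mathbb P_\circ$. By Fact 3,

$$\log\Lambda\ge\frac12\sum_c\varepsilon_c^2(Z_c^2-n_c)-\frac1{12}\sum_c\varepsilon_c^4Z_c^4.$$

Under $\mathbb P_\circ$, given the counts, the $Z_c$ are independent with laws $\mathcal N(0,n_c)$. Also $\mathbb En_c^2\le2(Tp_c)^2$. The first term therefore has second moment at most $\sum_cy_c^2$, and the subtracted term has mean at most $\frac12\sum_cy_c^2$. Hence

$$\mathbb E_\circ(-\log\Lambda)_+\le\tau^2\sqrt j+\tfrac12\tau^4j\le2\tau^2j.$$

Markov's inequality gives $\mathbb P_\circ(\Lambda<e^{-j})\le2\tau^2\le1/8$.

**3. The signs remain hidden.** We have $\mathbb E_\circ|m_c|\le\varepsilon_c\mathbb E_\circ|Z_c|\le\sqrt{y_c}\le\tau$. So $\mathbb P_\circ(H>8\tau G)\le1/8$.

**4. Conclusion.** Suppose that $\mathbb E_{\mu^\circ}\mathcal V_T\le\gamma^2TG/16$. By (6), $\mathbb P_\circ(U>\gamma^2G/4)\le1/4$. The event

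$$\{\Lambda\ge e^{-j},\ H\le8\tau G,\ U\le\gamma^2G/4\}$$

then has $\mathbb P_\circ$-probability at least $1/2$, and so mixture probability at least $e^{-j}/2$. On this event, (7) bounds the conditional regret below by $\gamma TG/8$.

Regret is nonnegative and every $\mu^\theta$ lies in $\mathcal M_\gamma$. Therefore $\bar{\mathcal R}\ge e^{-j}\gamma TG/16$. Whether or not the supposition holds,

$$\mathbb E_{\mu^\circ}\mathcal V_T+e^j\bar{\mathcal R}\ge\gamma^2TG/16.$$

Substituting (8) and $\tau=\gamma/64$ finishes the proof. $\square$

### E.3 Proof of Theorem 3(ii)

**1. Instances.** Put $\alpha=s/(32C)$, $J=\lceil\log_4(16C)\rceil$ and $M=\tau\sqrt{C/T}\le\tau$.

Let $l_0,\dots,l_J$ be the values at $\alpha$ of the Lagrange basis polynomials for the nodes $0,1,4,\dots,J^2$. Every polynomial $P$ of degree at most $J$ satisfies $P(\alpha)=\sum_il_iP(i^2)$. We have $l_0=\prod_{k=1}^J(1-\alpha/k^2)>0$, and for $i\ge1$,

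$$|l_i|\le\frac\alpha{i^2}\prod_{1\le k\le J,\ k\ne i}\frac{k^2}{|i^2-k^2|}=\frac\alpha{i^2}\cdot\frac{2(J!)^2}{(J-i)!\,(J+i)!}\le\frac{2\alpha}{i^2}.$$

Thus $\sum_{i\ge1}|l_i|\le4\alpha\le1/8$. Writing $\mathsf d_y$ for the point mass at $y$, the measures

$$\sum_i(l_i)_+\,\mathsf d_{i^2}\qquad\text{and}\qquad\mathsf d_\alpha+\sum_i(-l_i)_+\,\mathsf d_{i^2}$$

have equal moments of orders $0,\dots,J$. Their common mass lies in $[1,9/8]$.

Normalize them, and map $y$ to $\pm M\sqrt y/J$ with a fair sign. This gives two symmetric laws $\pi_0,\pi_1$ on $[-M,M]$ whose first $2J$ moments agree. With $a=M\sqrt\alpha/J$,

$$\pi_0(\theta\ne0)\le4\alpha,\qquad\pi_1(|\theta|=a)\ge8/9.$$

Let $\mathbb P_i$ be the joint law of $(\theta,X)$ when the $\theta_c$ are i.i.d. with law $\pi_i$.

**2. The two mixtures are close.** Condition on the contexts. For a context with $n_c=n\ge1$, put $\zeta=Z_c/\sqrt n$. Its likelihood ratio against $\theta_c=0$ is

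$$\mathbb E_{\theta\sim\pi_i}\,e^{\theta\sqrt n\,\zeta-n\theta^2/2}=\sum_{k\ge0}\frac{n^{k/2}\,\mathbb E_{\pi_i}\theta^k}{k!}\,\mathrm{He}_k(\zeta).$$

The Hermite polynomials $\mathrm{He}_k$ are orthogonal under the standard Gaussian law, with squared norms $k!$. Bounding the $L^1$ norm by the $L^2$ norm, the total variation distance in this context is at most

$$\Big(\sum_{k>2J}\frac{(nM^2)^k}{k!}\Big)^{1/2}\le4^{-J}e^{2nM^2}.$$

Since $n_c$ is binomial, $\mathbb Ee^{2n_cM^2}\le\exp\big(\frac TC(e^{2M^2}-1)\big)\le e^{4\tau^2}\le2$. Summing over contexts, the two laws of $X$ are within total variation distance $2C\,4^{-J}\le1/8$.

**3. Three events.** Let $V=\sup_{\mu\in\Upsilon_s}\mathbb E_\mu\mathcal V_T$. Each bound below uses Markov's inequality.

- Under $\mathbb P_0$, $\mu^\theta\notin\Upsilon_s$ with probability at most $4\alpha C/s=1/8$. By (6), $\mathbb P_0(U>8V/T)\le1/4$. Step 2 then gives $\mathbb P_1(U>8V/T)\le3/8$.
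- Under $\mathbb P_1$, the fraction of contexts with $|\theta_c|\ne a$ has mean at most $1/9$. With $\varepsilon_c=|\theta_c|$, this gives $\mathbb P_1(G<a/9)\le1/8$.
- We have $\mathbb E_1[\,|m_c|\mid\varepsilon]\le M(\sqrt{T/C}+MT/C)\le2\tau$. So $\mathbb P_1(H>8\tau G)\le1/4$.

**4. Conclusion.** With $\mathbb P_1$-probability at least $1/4$, none of these three events occurs. By (7) and the nonnegativity of regret,

$$\bar{\mathcal R}\ge\frac14\Big(\frac{\gamma aT}{36}-\frac{4V}\gamma\Big).$$

Hence $V+\bar{\mathcal R}\ge\gamma^2aT/144$. Finally, $aT=\tau\sqrt{sT/32}/J$ and $J\lesssim\log C$. $\square$

### E.4 Proof of Corollary 1

Here constants may depend on $K$ and $\gamma$. Since $C\le1/p_{\min}\le T^{1/4}$, we have $\ell=O(\log T)$ and $n_0=O(T^{1/4}\log T)$. For $T\ge T_0$, CLP-R is therefore regret-protecting, and $n_0\ell\le\sqrt T$.

All upper bounds follow from Theorems 1 and 2 with the $s$-sparse model, which has $d=O((s+1)\log T)$. For (a) and (c), take $s=0$. In (a), note that $\log T\le\sqrt{N\log T}$.

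For the lower bound in (a), apply Theorem 3(i) with $j=\lfloor\frac18\log T\rfloor\le N/8$. Then $e^j\bar{\mathcal R}\le T^{11/24}$, which is at most half of the right side for $T\ge T_0$.

For the lower bound in (b), combine Theorem 3(i) at $j=1$ with Theorem 3(ii) when $s\ge1$. The instance $\mu^\circ$ and all instances of $\Upsilon_s$ are $s$-sparse members of $\mathcal M_\gamma$, and $T^{1/3}$ is negligible against $\sqrt T/\log T$. $\square$
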